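# The Distribution Free Newsboy Problem: Scarf's Rule by Completing a Square

Claude

*Autonomous unpublished manuscript*

We give a short proof of Scarf's max–min ordering rule for the newsboy problem in which the demand is known only through its mean and variance. Completing one square shows that Scarf's quantity guarantees a certain expected profit, and one two-point distribution shows that no order guarantees more. For non-negative demand, the case where nothing should be ordered follows by lowering the discount. The proof does not compute the worst case for a general order quantity, and it uses no calculus, convexity or duality theorem. The same square also yields the worst case for every order quantity and the set of all optimal orders.

*Key words:* inventory, newsboy problem, Scarf's rule, saddle point

## INTRODUCTION

A newsboy buys his stock once, before he sees the demand. He forgoes the mark-up on each unit he is short, and he takes a discount on each unit left over. If he knows only the mean $\mu$ and the variance $\sigma^2$ of the demand, a cautious policy is to choose the order whose smallest possible expected profit is as large as possible.

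Scarf [1] found this order in closed form in 1958. Gallego and Moon [2] gave the shortest proof known to us. They bound the expected shortage of an arbitrary order by the Cauchy–Schwarz inequality, and construct for each order a two-point distribution that attains the bound. They then optimize the resulting function by convexity and differentiation. For non-negative demand their distribution is infeasible when the order is small, so that range needs a different worst case and a separate argument. Later accounts [3, 4] keep this two-stage plan. Kuhn, Shafiee and Wiesemann [5, Proposition 6.5] carry out the first stage by exhibiting primal and dual solutions of a moment problem.

The purpose of this paper is to show that neither stage is needed. It is enough to test one order against all distributions, and one distribution against all orders. In standard units each test takes a line. The optimization disappears, and so does the family of distributions indexed by the order. Non-negativity is handled by a comparison of profits, with no second moment problem to solve.

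The theorem is Scarf's, and the ingredients have precedents. Bounding a piecewise linear cost by a quadratic goes back to his paper [1], and the square we complete is a pointwise counterpart of the Cauchy–Schwarz step in [2]. Our two-point distribution is the one in Remark 2 of [2], where it appears after the rule has been derived. It is also extremal for the conditional value-at-risk under a given mean and variance [6], and our Lemma 2 is akin to the easy half of the dual representation of that risk measure. Pairing a polynomial bound with a distribution that leaves the decision maker indifferent is familiar in robust pricing [7]. What we add is the direct verification of the saddle point in the form below, and the reduction of the zero-order case to the borderline case.

The next section contains the whole proof and relies on no outside result. The two sections after it, which the proof does not use, treat arbitrary order quantities and a second purchasing opportunity. For a generalization of Scarf's rule to risk-averse objectives, see Li, Mao and Valimoradi [8].

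## A SHORT PROOF OF SCARF'S ORDERING RULE

We use the parameters of [2].

| | |
|---|---|
| $c>0$ | cost of a unit, |
| $c(1+m)$ | price of a unit sold, with mark-up $m>0$, |
| $c(1-d)$ | value of a unit left over, with discount $d>0$, |
| $\mu,\ \sigma$ | mean and standard deviation of the demand $D$, |
| $Q$ | number of units ordered, a real number. |

We take $\sigma>0$, since for $\sigma=0$ one simply orders $\mu$. Let $\mathcal G$ be the class of distributions on the real line with mean $\mu$ and variance $\sigma^2$. When $\mu>0$, let $\mathcal G_+$ consist of those members of $\mathcal G$ under which $D\ge0$. Write $x^+=\max\{x,0\}$.

Each unit sold gains $cm$ and each unit left over loses $cd$. The expected profit under the distribution $G$ is therefore

$$\pi^G(Q)=c\{m\,E\min(Q,D)-d\,E(Q-D)^+\}. \tag{1}$$

Since $\min(Q,D)=D-(D-Q)^+$, this equals $c\{m\mu-E\max[m(D-Q),\,d(Q-D)]\}$. Pass to standard units by writing $D=\mu+\sigma Z$ and $Q=\mu+\sigma q$. With $t=\sqrt{m/d}$ we get

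$$\pi^G(Q)=c\{m\mu-\sigma\sqrt{md}\;EL_t(q,Z)\},\qquad L_t(q,Z)=\max_{\tau\in\{t,\,-1/t\}}\tau(Z-q). \tag{2}$$

The two lemmas below hold for every $t>0$. Put $q_t=(t-1/t)/2$.

**Lemma 1**

If $EZ^2=1$, then $EL_t(q_t,Z)\le1$.

*Proof*

Both $\tau=t$ and $\tau=-1/t$ satisfy $2\tau q_t=\tau^2-1$. Hence, for both,

$$\tau(Z-q_t)=\frac{1+Z^2-(Z-\tau)^2}{2}\le\frac{1+Z^2}{2}. \tag{3}$$

Take the maximum over $\tau$ and then the expectation. ∎

**Lemma 2**

Let $Z_t$ equal $t$ with probability $1/(1+t^2)$, and $-1/t$ otherwise. Then $EZ_t=0$, $EZ_t^2=1$, and $EL_t(q,Z_t)\ge1$ for every $q$.

*Proof*

The two moments are $(t-t)/(1+t^2)=0$ and $(t^2+1)/(1+t^2)=1$. Choosing $\tau=Z_t$ in the maximum that defines $L_t$ gives

$$EL_t(q,Z_t)\ge E[Z_t(Z_t-q)]=1. \qquad∎$$

**Theorem (Scarf's ordering rule)**

Let

$$Q^S=\mu+\frac\sigma2\left(\sqrt{\frac md}-\sqrt{\frac dm}\right),\qquad V=c\left(m\mu-\sigma\sqrt{md}\right).$$

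(a) The order $Q^S$ maximizes $\inf_{G\in\mathcal G}\pi^G(Q)$, and the maximum is $V$.

(b) Suppose $\mu>0$. If

$$m/d\ge(\sigma/\mu)^2, \tag{4}$$

then $Q^S$ is positive and maximizes $\inf_{G\in\mathcal G_+}\pi^G(Q)$, and the maximum is $V$. If (4) fails, then $Q=0$ is a maximizer and the maximum is zero.

*Proof*

Let $t=\sqrt{m/d}$, so that $Q^S=\mu+\sigma q_t$, and let $G_t\in\mathcal G$ be the distribution of $\mu+\sigma Z_t$. By (2) and the two lemmas,

$$\pi^{G_t}(Q)\le V\le\pi^G(Q^S)\qquad\text{for all }Q\text{ and all }G\in\mathcal G. \tag{5}$$

Thus $Q^S$ guarantees $V$ and no order guarantees more. This is (a).

Condition (4) says that the lower point $\mu-\sigma/t$ of $G_t$ is non-negative. When it holds, $G_t\in\mathcal G_+$, so (5) proves optimality over $\mathcal G_+$ as well. Also $Q^S>0$, because $Q^S$ is the midpoint of the two points of $G_t$.

When (4) fails, lower the discount to $d_0=m\mu^2/\sigma^2<d$. By (1), no expected profit decreases. Now (4) holds with equality and $V=0$, so by the previous paragraph no order guarantees a positive profit over $\mathcal G_+$. The same is then true at the original discount, and ordering nothing earns exactly zero. ∎

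**Remark 1**

The quantity $Q^S$ can be found without knowing it beforehand. The lines $z\mapsto\tau(z-q)$, for $\tau=t$ and $\tau=-1/t$, meet at $z=q$. The tangents to the parabola $(1+z^2)/2$ with these slopes are $z\mapsto\tau z+(1-\tau^2)/2$, and they meet at $z=q_t$. Scarf's order is the one whose cost function consists of these two tangents.

**Remark 2**

Keeping the square in (3) gives the exact profit. If $a=\mu-\sigma\sqrt{d/m}$ and $b=\mu+\sigma\sqrt{m/d}$, then for every $G\in\mathcal G$,

$$\pi^G(Q^S)=V+\frac{c\sqrt{md}}{2\sigma}\,E\min\{(D-a)^2,\,(D-b)^2\}.$$

A distribution on $\{a,b\}$ is determined by its mean, so $G_t$ is the only worst case for $Q^S$. Since $L_t\ge0$, we also have $\pi^G(Q^S)\le cm\mu$. Together with (5), this gives both profit bounds in equation (6) of [2].

**Example**

Take the data of Example 2 in [2]: $c=\$40$, $m=1/2$, $d=1$, $\mu=300$ and $\sigma=200$. The distribution $G_t$ has weight $1/3$ at $17.2$ and weight $2/3$ at $441.4$. Against it, every order between these points earns $V\simeq\$343$ and no order earns more. The midpoint $Q^S\simeq229$ earns at least $V$ against every distribution in $\mathcal G$.

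If $\sigma$ rises to $300$, condition (4) fails and $d_0=1/2$. The proof then supplies the demand that equals $0$ or $600$ with equal probability. Against this demand, and at the true discount, each of the first 600 units ordered loses \$10 on average.

## THE CASE OF AN ARBITRARY ORDER QUANTITY

The two-stage proof has by-products: the worst case for each order, and the uniqueness of the optimum. Both can be recovered from (3), because every order is Scarf's order for some ratio of mark-up to discount. Indeed, $q_r=(r-1/r)/2$ increases from $-\infty$ to $\infty$ as $r$ runs over $(0,\infty)$.

Let $W(Q)$ and $W_+(Q)$ be the infima of $\pi^G(Q)$ over $\mathcal G$ and $\mathcal G_+$ respectively. Let $G_r$ be the distribution of $\mu+\sigma Z_r$.

**Proposition 1**

Write $Q=\mu+\sigma q_r$ with $r>0$. Then

$$W(Q)=c\left\{m\mu-\frac\sigma2\left(\frac mr+dr\right)\right\}=V-\frac{c\sigma}2\left(\sqrt{m/r}-\sqrt{dr}\right)^2, \tag{6}$$

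and $G_r$ is the only distribution in $\mathcal G$ that attains this value. In particular, $Q^S$ is the only maximizer of $W$.

*Proof*

Let $U=E(Z-q_r)^+$, so that $E(q_r-Z)^+=U+q_r$. Lemma 1, with $r$ in place of $t$, reads

$$rU+(U+q_r)/r\le1.$$

This rearranges to $U\le1/(2r)$, and hence $U+q_r\le r/2$. By (3), equality holds exactly when $Z\in\{r,-1/r\}$ almost surely, that is, when $G=G_r$. Substituting these bounds in

$$\pi^G(Q)=c\{m\mu-\sigma[mU+d(U+q_r)]\}$$

gives (6). The square in (6) vanishes only at $r=\sqrt{m/d}$. ∎

Since $\sigma/r=[\sigma^2+(Q-\mu)^2]^{1/2}-(Q-\mu)$, the bound $U\le1/(2r)$ and its equality case are Lemmas 1 and 2 of [2]. They are credited there, along with the uniqueness of the extremal distribution, to earlier work of Gallego.

**Proposition 2**

Suppose $\mu>0$ and let $Q_0=(\mu^2+\sigma^2)/(2\mu)$. Then $W_+(Q)=W(Q)$ for $Q\ge Q_0$, and

$$W_+(Q)=cQ\,\frac{m\mu^2-d\sigma^2}{\mu^2+\sigma^2}\qquad\text{for }0\le Q\le Q_0. \tag{7}$$

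The set of maximizers of $W_+$ is $\{Q^S\}$ if (4) holds strictly, $[0,Q^S]$ if (4) holds with equality, and $\{0\}$ if (4) fails.

*Proof*

The order $Q_0$ corresponds to $r_0=\sigma/\mu$, and $G_r\in\mathcal G_+$ for $r\ge r_0$. This proves the first claim.

For $G\in\mathcal G_+$, the function $\pi^G$ is concave and vanishes at zero. So for $0\le Q\le Q_0$,

$$\pi^G(Q)\ge\frac Q{Q_0}\,\pi^G(Q_0)\ge\frac Q{Q_0}\,W(Q_0).$$

Both inequalities are equalities for $G_{r_0}$, whose two points are $0$ and $2Q_0$. By (6), $W(Q_0)=c(m\mu^2-d\sigma^2)/(2\mu)$, and (7) follows.

A negative order earns $cmQ<0$ and is never optimal. By (6), $W$ is strictly increasing up to $Q^S$ and strictly decreasing after it. In the three cases listed, the slope in (7) is respectively positive, zero and negative, while $Q^S$ is respectively above, equal to and below $Q_0$. This identifies the maximizers. ∎

## THE RECOURSE CASE

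Suppose, as in [2], that any shortage is bought after the demand is seen, at a unit cost $c(1+e)$ with $0<e<m$. All demand is then met. A unit of shortage costs $ce$ in place of $cm$, so the expected profit is

$$c\{m\mu-E\max[e(D-Q),\,d(Q-D)]\}.$$

This is the constant $c(m-e)\mu$ plus the profit of the basic problem with mark-up $e$. The Theorem therefore gives the optimal first order once $m$ is replaced by $e$. Over $\mathcal G$, the guaranteed profit is $c(m\mu-\sigma\sqrt{ed})$. Over $\mathcal G_+$, with $\mu>0$, it is the larger of this amount and $c(m-e)\mu$.

## CONCLUDING REMARKS

In standard units, the cost of Scarf's order never exceeds $(1+Z^2)/2$. When the demand takes the two values that match the slopes of the cost, an order $q$ costs at least $Z(Z-q)$. Both expressions have expectation one, and this proves the rule. The restriction to non-negative demand needs only the further observation that a smaller discount cannot hurt. It would be interesting to know which other moment-based inventory rules can be verified as directly.
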